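# Optimal One-Round Aggregation for Distributed Sketched Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression with $d$ unknowns, where $q$ workers hold independent Gaussian sketches of size $m$ and each sends one message to a master node. Bartan and Pilanci showed that the average of the sketched solutions has expected relative error $\frac1q\frac{d}{m-d-1}$. We improve on this error and bound how far any one-round protocol can go. If only the solutions are sent, the optimal constant as $q\to\infty$ is $\frac{d(m+3)}{(m+1)(m-d+1)}$, which is strictly smaller and is finite for every $m\ge d$. If each worker also sends $r$ sketched rows, a weighted average has an exact error formula that interpolates between averaging and pooling the sketches. Our main result is a converse: $B$ additional bits per worker raise the denominator $m-d+1$ by at most $O(B\log (2m)/d)$, whatever they encode. Together these results determine the minimax error up to logarithmic factors in $B$.

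## 1 Introduction

We consider the distributed sketching scheme of Bartan and Pilanci [1] and ask for the smallest error that its sketches allow. In this scheme, each of $q$ workers solves a least squares problem compressed by its own Gaussian sketch, and a master node averages the solutions. The main theorem of [1] states that for $m>d+1$ the average $\bar x$ satisfies

$$\frac{\mathbb E f(\bar x)-f(x^*)}{f(x^*)}=\frac1q\,\frac{d}{m-d-1},\tag{1}$$

where $f$ is the least squares cost and $x^*$ is its minimizer.

A single machine holding all $qm$ sketched rows would have error about $d/(qm)$. Averaging thus wastes about $d$ rows at every worker. This costs a factor of $2$ when $m=2d$ and a factor of order $d$ when $m=d+2$. For smaller $m$ there is no guarantee at all. Small sketches are the ones that limited memory and the privacy constraints of [1] call for.

Pooling the sketches removes the waste, but requires on the order of $d^2$ numbers from each worker. We ask how much of it can be removed with short messages and a single round of communication.

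### 1.1 Related Work and Main Contributions

The closest work is [2], which builds on the single-sketch lower bounds of [3]. It shows that (1) is optimal among averages of unbiased local estimators. Without unbiasedness, its lower bound is of order $d/(qm)$. Epperly and Webber [4] give a sharp lower bound over oblivious embeddings for a single sketch-and-solve step. The works [5, 6] reduce the bias of cheaper sketches so that they can be averaged. In statistics, the loss caused by averaging when $m$ and $d$ are comparable was computed in [7, 8]. None of these results covers general messages and general aggregation rules.

Communication lower bounds for distributed estimation [9, 10, 11] do cover general protocols. They quantify the cost of sending fewer than about $d$ bits, and reduce to the pooled rate above that budget. Arjevani and Shamir [12] show that one round needs $\Omega(d^2)$ bits for certain worst-case quadratic objectives. Their result does not address the constant in a $1/q$ rate.

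We prove the following.

- Every one-round protocol that sends the solutions and $B$ further bits per worker has worst-case error at least $\frac1q\frac{d}{m-d+1+O(B\log(2m)/d)}$ (Theorem 1). For $B=O(d\log d)$ and $m$ near $d$, this exceeds the pooled bound by a factor of order $d/\log^2 d$.
- With the same messages as in [1], a nonlinear rule has strictly smaller error than (1) for large $q$. It also covers $m=d$ and $m=d+1$, and it attains the lower bound with the exact constant (Theorem 1).
- With $r$ extra rows per worker, a linear rule has an exact finite-sample error strictly below (1) (Theorem 2). It shows that the lower bound is tight up to logarithmic factors in $B$ (Corollary 1).

The new ingredient is the information inequality in Lemma 1. Several other ideas are borrowed. Combining the Fisher information of messages with the van Trees inequality follows [11]. Conditioning on extra posterior samples is related to the pinning arguments of [13, 14]. The nonlinear rule is a classical one-step estimator [15] for the multivariate $t$ model [16], which is known to describe Gaussian sketched solutions [17]. Weighting local solutions by their full Gram matrices is also classical [18].

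## 2 Preliminaries

Let $A\in\mathbb R^{n\times d}$ have full column rank with $n>d$, and let $f(x)=\|Ax-b\|^2$. We consider vectors $b$ with $f(x^*)>0$. The error of a random vector $\tilde x$ is

$$\operatorname{err}(\tilde x)=\frac{\mathbb E f(\tilde x)-f(x^*)}{f(x^*)}=\frac{\mathbb E\|A(\tilde x-x^*)\|^2}{f(x^*)}.$$

Worker $k$ holds $S_kA$ and $S_kb$, where the matrices $S_k\in\mathbb R^{m\times n}$ are independent with i.i.d. $\mathcal N(0,1)$ entries. For $m\ge d$, its solution is $\hat x_k=\arg\min_x\|S_k(Ax-b)\|^2$.

**Definition 1.** In a *one-round protocol with $B$ extra bits*, worker $k$ sends $\hat x_k$ exactly (if $m\ge d$), together with a string $M_k\in\{0,1\}^B$. The string is any function of that worker's sketch. The master outputs any function of the messages. All parties may use private or shared randomness that is independent of the sketches.

The master sees the sketches only through the messages. Averaging is a protocol with $B=0$. Any protocol whose entire message has $B$ bits is also covered.

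We use the whitened quantities

$$X_k=S_kA(A^TA)^{-1/2},\qquad W_k=X_k^TX_k,\qquad e_k=\frac{(A^TA)^{1/2}(\hat x_k-x^*)}{\sqrt{f(x^*)}}.$$

The matrix $S_kA$ is independent of $S_k(b-Ax^*)$. As observed in [1], it follows for $m\ge d$ that

$$W_k\sim\mathcal W_d(m,I),\qquad e_k\mid X_k\sim\mathcal N(0,W_k^{-1}),\tag{2}$$

where $\mathcal W_d$ denotes the Wishart distribution. We set

$$\nu=(m-d+1)\,\frac{m+1}{m+3}=m-d-1+\frac{2(d+2)}{m+3}.$$

The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathsf I(\cdot\,;\cdot)$ is mutual information in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. All proofs are in the appendix.

## 3 Gaussian Sketch

We begin with the information carried by a single message.

**Lemma 1.** *Let $m\ge d$ and $W\sim\mathcal W_d(m,I)$. Let $M$ take at most $2^B$ values and have any joint distribution with $W$. Given $(W,M)$, let $z\sim\mathcal N(0,W^{-1})$. Then*

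$$\mathbb E\big\|\mathbb E[Wz\mid z]\big\|^2=d\nu,\qquad \mathbb E\big\|\mathbb E[Wz\mid M,z]\big\|^2\le d\nu+CB\log(2m).$$

The vector $Wz$ is the score of a whole sketch, whose Fisher information has trace $md$. The lemma says that the solution carries $d\nu$ of this total and that each further bit adds $O(\log 2m)$. A single bit can add much more if it is allowed to depend on $z$. The point is that a worker does not know its own error, so it cannot tell which part of $W$ the master needs.

**Theorem 1 (Optimal Cost Approximation).** *Let $m\ge d$.*

*(a) For every $A$, $q$ and $B$, every one-round protocol with $B$ extra bits satisfies*

$$\sup_b\ \operatorname{err}(\tilde x)\ \ge\ \frac1q\,\frac{d}{\min\{m,\ \nu+CB\log(2m)/d\}}.\tag{3}$$

*This holds even if the protocol is designed with knowledge of $A$. Restricting the supremum to $\|b\|^2\le(2m)^{C}f(x^*)$ adds at most $1/m$ to the denominator.*

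*(b) There are protocols with $B=0$, depending only on $m,d,q$, whose error does not depend on $b$ and satisfies, for every $A$,*

$$\lim_{q\to\infty}q\cdot\operatorname{err}(\tilde x)=\frac d\nu=\frac{d\,(m+3)}{(m+1)(m-d+1)}.$$

For $B=0$ the two parts agree, so $d/\nu$ is the exact optimal constant. It is smaller than the constant in (1) for every $m>d+1$. The ratio tends to $1/3$ when $m=d+2$ and $d\to\infty$. For $m\in\{d,d+1\}$, averaging has infinite expected error, while $d/\nu$ is finite.

Part (a) also shows that for $m>d+1$ and every $q$, no protocol improves on the worst-case error of averaging by more than the factor

$$1+\frac{2+CB\log(2m)/d}{m-d-1}.$$

For example, let $m=2d\to\infty$. Then (1) is optimal up to a factor $1+o(1)$ among all protocols with $B=o(d^2/\log d)$, although pooling would halve the error.

**Remark 1.** If $m<d$, then (3) holds with $m$ replaced by $d$, since we may give each worker $d-m$ further rows that the protocol ignores. The error is then at least $\frac1q\frac{d}{1+CB\log(2d)/d}$. Thus, with messages of $d\operatorname{polylog}d$ bits, a sketch with fewer than $d$ rows is worth no more than $\operatorname{polylog}d$ pooled rows.

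### 3.1 Sending Additional Rows

We now show how to use longer messages. The following algorithm needs no knowledge of $A$ beyond the messages.

> **Algorithm 1: Weighted distributed sketching.**
>
> **Input:** $q=2h$ workers in two groups $G_1,G_2$ of size $h$, an integer $r$, and a weight $\alpha$.
>
> **Worker $k$:** Send $\hat x_k$ and the matrix $R_k$ formed by the first $r$ rows of $S_kA$.
>
> **Master:** Form $H_k=R_k^TR_k$, $\ \bar H_j=\frac1h\sum_{k\in G_j}H_k$, and $P_j=(hr-d-1)(h\bar H_j)^{-1}$. Return
> $$\tilde x=\frac1q\sum_{j=1}^2\sum_{k\in G_j}\Big(I+\alpha P_{3-j}(H_k-\bar H_j)\Big)\hat x_k .$$

**Theorem 2.** *Let $m>d+1$, $1\le r\le m$, $h\ge2$ and $p=hr\ge d+4$. Set*

$$\theta=\frac{(m-d-1)(md+m-2)}{(d+1)(m-1)(m+2)},\qquad \gamma=\frac{(p-1)(p-d-1)}{(p-d)(p-d-3)},\qquad \Lambda=r+\theta(m-r)+\frac m{h-1},$$

*and $\alpha=\frac{h}{(h-1)\gamma\Lambda}$. For every $A$ and $b$, the output of Algorithm 1 is unbiased and satisfies*

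$$\operatorname{err}(\tilde x)=\frac1q\,\frac d{m-d-1}\left(1-\frac{(d+1)\,r}{m\gamma\Lambda}\right).\tag{4}$$

*In particular,*

$$\operatorname{err}(\tilde x)\le\left(1+\frac{4m}{(q-2)(m-d-1)}\right)\frac1q\,\frac{d}{m-d-1+r(d+1)/m}.\tag{5}$$

The error (4) is always strictly below (1). As $r$ grows to $m$, the last denominator in (5) increases linearly from $m-d-1$ to the pooled value $m$.

Like (1), Theorem 2 treats real numbers as exact. To compare it with Theorem 1, we round the rows. Let $\mathcal R(B)$ be the infimum of $\sup_b\operatorname{err}(\tilde x)$ over one-round protocols with $B$ extra bits that may depend on $A$.

**Corollary 1.** *For $m>d+1$ and $q\ge m+3$,*

$$\frac{c\,d}{q\min\{m,\ m-d+\frac{B\log m}{d}\}}\ \le\ \mathcal R(B)\ \le\ \frac{C\,d}{q\min\{m,\ m-d+\frac{B}{d\log m}\}}.$$

**Remark 2.** The outputs in Theorems 1(b) and 2 are functions of the sketches alone. Any differential privacy guarantee for releasing the sketches, such as the one in [1], therefore applies to them unchanged.

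## 4 Conclusion

We have characterized what one round of communication can extract from independent Gaussian sketches. The exact constant for averaging can be strictly improved. Recovering a constant fraction of the $d$ rows that averaging wastes, however, requires nearly $d^2$ bits per worker when $m=O(d)$.

Three questions remain open. The two sides of Corollary 1 differ by a factor $\log^2m$ in $B$. Theorem 1(b) is asymptotic, so the exact optimum for a fixed $q$ is not determined. Finally, our lower bound does not cover non-Gaussian or dependent sketches.

## Broader Impact

The results are theoretical. They indicate when longer messages are worth sending in a distributed regression system.

## Appendix A: Proofs

We use the following published results.

- **(F1)** [19] Any law $\mu$ on $\mathbb R^N$ has a coupling $(Y,Y')$ with the standard Gaussian law such that $\mathbb E\|Y-Y'\|^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$.
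- **(F2)** [20] A $k\times k'$ standard Gaussian matrix has spectral norm above $\sqrt k+\sqrt{k'}+u$ with probability at most $e^{-u^2/2}$.
- **(F3)** [21] Consider a smooth family indexed by $x\in\mathbb R^d$ whose Fisher information has trace $J(x)$. Let $\lambda$ be a compactly supported $C^1$ prior density, and put $J_\lambda=\int\|\nabla\lambda\|^2/\lambda$. Every estimator has Bayes risk $\mathbb E\|\tilde x-x\|^2\ge d^2/(\int J\lambda+J_\lambda)$.
- **(F4)** [22] If $W\sim\mathcal W_d(p,\Sigma)$, then $\mathbb EW^2=p(p+1)\Sigma^2+p\operatorname{tr}(\Sigma)\Sigma$. For $\Sigma=I$, we have $\mathbb EW^{-1}=\frac{I}{p-d-1}$ when $p\ge d+2$, and $\mathbb EW^{-2}=\frac{(p-1)I}{(p-d)(p-d-1)(p-d-3)}$ when $p\ge d+4$.

### A.1 Information in a Single Message

The proof of Lemma 1 applies the following bound at several scales.

**Lemma 2.** *Let $d\le m$, and let $\Gamma\in\mathbb R^{k\times d}$ be standard Gaussian. Let $V$ be a fixed matrix with $d$ rows and at most $k$ orthonormal columns. For any finitely valued $M$,*

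$$\mathbb E\big\|\mathbb E[\Gamma^T\Gamma-kI\mid M]\,V\big\|_F^2\le C\big(k+\log(2m)\big)\,\mathsf I(M;\Gamma)+\frac km .$$

**Proof of Lemma 2.** Apply (F1) to the conditional law of $\Gamma$ given each value of $M$. This gives a standard Gaussian $\Gamma'$, independent of $M$, such that $\Delta=\Gamma-\Gamma'$ and $w^2=\mathbb E[\|\Delta\|_F^2\mid M]$ satisfy $\mathbb Ew^2\le2\,\mathsf I(M;\Gamma)$.

Put $\rho=\|\Gamma V\|$ and $a=\|\mathbb E[\Gamma^T\Gamma-kI\mid M]V\|_F$. We have

$$\mathbb E[\Gamma^T\Gamma-kI\mid M]=\mathbb E[\Delta^T\Gamma+\Gamma'^T\Delta\mid M].$$

For any fixed $\Phi$ with $\|\Phi\|_F=1$,

$$\langle\Phi,(\Delta^T\Gamma+\Gamma'^T\Delta)V\rangle\le\|\Delta\|_F\big(\rho+\|\Gamma'\Phi\|_F\big),\qquad \mathbb E[\|\Gamma'\Phi\|_F^2\mid M]=k .$$

Conditional Cauchy–Schwarz gives $a\le w\big(\sqrt{\mathbb E[\rho^2\mid M]}+\sqrt k\big)$. Hence, for any $t>0$,

$$a^2\le2(k+t)w^2+2w^2\,\mathbb E[(\rho^2-t)_+\mid M].\tag{6}$$

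Unconditionally, $\Gamma V$ is standard Gaussian with $k$ rows and at most $k$ columns. So (F2) gives $\mathbb P(\rho^2>8k+y)\le e^{-y/4}$. Take $t=8k+8\log(80m^2)$. Then

$$\mathbb E(\rho^2-t)_+^2\le\frac{32}{(80m^2)^2},\qquad \mathbb Ew^4\le16\,\mathbb E\|\Gamma\|_F^4\le48k^2d^2 .$$

By Cauchy–Schwarz, the last term of (6) has expectation at most $kd/m^2\le k/m$. Taking expectations in (6) proves the lemma. ∎

**Proof of Lemma 1.** Given $(W,M)$, draw $z_1=z,z_2,z_3,\dots$ independently from $\mathcal N(0,W^{-1})$. Put

$$Z_s=[z_1,\dots,z_s],\qquad\Sigma_s=(I+Z_sZ_s^T)^{-1}.$$

Multiplying the Wishart density by the likelihood of $Z_s$ shows that

$$W\mid Z_s\sim\mathcal W_d(m+s,\Sigma_s),\qquad \overline W_s:=\mathbb E[W\mid Z_s]=(m+s)\Sigma_s.\tag{7}$$

The same computation shows that $z$ has density proportional to $(1+\|z\|^2)^{-(m+1)/2}$. Thus $u=\|z\|^2/(1+\|z\|^2)$ has the $\mathrm{Beta}(\frac d2,\frac{m-d+1}2)$ distribution. Since $\overline W_1z=(m+1)z/(1+\|z\|^2)$,

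$$\mathbb E\|\overline W_1z\|^2=(m+1)^2\,\mathbb E[u(1-u)]=d\nu .$$

This proves the first claim, and the second when $B=0$. Assume from now on that $B\ge1$.

*Step 1: Splitting into scales.* Let $K$ be the least power of two with $K\ge m$, and let $s$ range over $1,2,4,\dots,K$. Define

$$Y_s=\overline W_{2s}-\overline W_s,\qquad \beta_s=\mathsf I(M;Z_{2s}\mid Z_s)\qquad(s<K),$$

$$Y_K=W-\overline W_K,\qquad\beta_K=\mathsf I(M;W\mid Z_K).$$

Then $\sum_sY_s=W-\overline W_1$. By the chain rule, $\sum_s\beta_s\le B\log2$.

Put $\delta_s^2=\mathbb E\|\mathbb E[Y_sz_1\mid M,z_1]\|^2$. The vector $(W-\overline W_1)z_1$ is orthogonal to all square-integrable functions of $z_1$. Pythagoras and the triangle inequality therefore give

$$\mathbb E\big\|\mathbb E[Wz\mid M,z]\big\|^2\le d\nu+\Big(\sum_s\delta_s\Big)^2.\tag{8}$$

*Step 2: Exchangeability.* The vectors $z_1,\dots,z_s$ are exchangeable given $(W,M)$, and $Y_s$ is symmetric in them. Conditioning on $Z_s$ instead of $z_1$ can only increase the second moment. Hence

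$$\delta_s^2\le\mathbb E\big\|\mathbb E[Y_s\mid M,Z_s]\,z_1\big\|^2=\frac1s\,\mathbb E\big\|\mathbb E[Y_s\mid M,Z_s]\,Z_s\big\|_F^2.\tag{9}$$

*Step 3: A Gaussian representation.* Let $k_s=s$ for $s<K$, and $k_K=m+K$. We construct a standard Gaussian matrix $\Gamma_s\in\mathbb R^{k_s\times d}$, independent of $Z_s$, such that $\mathsf I(M;\Gamma_s\mid Z_s)\le\beta_s$ and

$$\mathbb E[Y_s\mid M,Z_s]=\pm\,\Sigma_s^{1/2}\,\mathbb E[\Gamma_s^T\Gamma_s-k_sI\mid M,Z_s]\,\Sigma_s^{1/2}.\tag{10}$$

By (7), the matrix $\widetilde W=\Sigma_s^{-1/2}W\Sigma_s^{-1/2}$ has law $\mathcal W_d(m+s,I)$ and is independent of $Z_s$. For $s=K$, draw $\Gamma_K$ from the conditional law of a standard Gaussian matrix given $\Gamma_K^T\Gamma_K=\widetilde W$, using fresh randomness. This has the required properties.

Now let $s<K$ and $N=m+2s$. We can write

$$\Sigma_s^{1/2}[z_{s+1},\dots,z_{2s}]=\widetilde W^{-1/2}G,$$

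where $G\in\mathbb R^{d\times s}$ is standard Gaussian and independent of $(\widetilde W,Z_s)$. Then

$$\Sigma_{2s}=\Sigma_s^{1/2}\,T\,\Sigma_s^{1/2},\qquad T=\widetilde W^{1/2}(\widetilde W+GG^T)^{-1}\widetilde W^{1/2}.$$

The matrix $T$ is a function of $Z_{2s}$ and is independent of $Z_s$. It has the same eigenvalues as $I-UU^T$, where $U=(\widetilde W+GG^T)^{-1/2}G$. Both matrices have laws invariant under orthogonal conjugation, so they have the same law.

The matrix $\widetilde W+GG^T$ is the Gram matrix of $N$ standard Gaussian vectors in $\mathbb R^d$. Hence $U$ is distributed as a $d\times s$ corner of a Haar orthogonal $N\times N$ matrix. Let $Q\sim\mathcal W_s(N,I)$ be independent of $U$. By the polar decomposition of an $N\times s$ Gaussian matrix, $\Gamma=Q^{1/2}U^T$ is standard Gaussian. Moreover, $\mathbb E[\Gamma^T\Gamma\mid U]=N\,UU^T$.

Draw $\Gamma_s$, using fresh randomness, from the conditional law of this $\Gamma$ given $I-UU^T=T$. Then $\mathbb E[\Gamma_s^T\Gamma_s\mid T]=N(I-T)$, and so

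$$Y_s=\Sigma_s^{1/2}\big(NT-(m+s)I\big)\Sigma_s^{1/2}=-\Sigma_s^{1/2}\,\mathbb E[\Gamma_s^T\Gamma_s-sI\mid T]\,\Sigma_s^{1/2}.$$

Given $T$, the matrix $\Gamma_s$ is independent of $(M,Z_s)$. This yields (10). It also yields $\mathsf I(M;\Gamma_s\mid Z_s)\le\beta_s$, by data processing.

*Step 4: Summing the scales.* We have $\|\Sigma_s\|\le1$. We also have $\|\Sigma_s^{1/2}Z_s\|\le1$, because $\Sigma_s^{1/2}Z_sZ_s^T\Sigma_s^{1/2}=I-\Sigma_s$. Let $V$ be an orthonormal basis of the range of $\Sigma_s^{1/2}Z_s$. It has at most $s\le k_s$ columns. By (9) and (10),

$$\delta_s^2\le\frac1s\,\mathbb E\big\|\mathbb E[\Gamma_s^T\Gamma_s-k_sI\mid M,Z_s]\,V\big\|_F^2 .$$

Apply Lemma 2 conditionally on $Z_s$, and use $k_s\le2s$. With $\ell=\log(2m)$, we obtain

$$\delta_s^2\le C\Big(1+\frac\ell s\Big)\beta_s+\frac2m .$$

There are $O(\ell)$ scales and $\sum_s1/s\le2$, so $\sum_s(1+\ell/s)=O(\ell)$. Cauchy–Schwarz now gives

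$$\Big(\sum_s\delta_s\Big)^2\le C\ell\sum_s\beta_s+\frac{C\ell^2}m\le C\ell B .$$

Substituting into (8) completes the proof. ∎

### A.2 Optimal Cost Approximation

**Proof of Theorem 1(a).** The protocol may depend on $A$, so we can assume $A^TA=I$. Fix a unit vector $b^\perp$ orthogonal to the range of $A$, and take $b=Ax+b^\perp$. Then $x^*=x$ and $f(x^*)=1$. Each worker observes an independent copy of $(X,Xx+\xi)$, with $X$ and $\xi$ independent standard Gaussian.

We bound the Bayes risk under a prior on $x$. We may therefore condition on the shared randomness.

Fix a worker and drop its index. The pair $(W,\hat x)$ is sufficient for $x$. Hence the conditional law $\mathsf K(\cdot\mid W,\hat x)$ of its string $M$ does not depend on $x$. Let $\varphi_W$ be the density of $\mathcal N(0,W^{-1})$. By (2), the message $(\hat x,M)$ has density

$$p_x(y,\mu)=\mathbb E_W\big[\varphi_W(y-x)\,\mathsf K(\mu\mid W,y)\big].$$

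We may differentiate in $x$ under the expectation, since $\|\nabla\varphi_W\|\le\|W\|^{1/2}(\det W)^{1/2}$. The score is $\mathbb E_x[We\mid\hat x,M]$, where $e=\hat x-x$. Let $J_1(x)$ be its mean squared norm. By Jensen's inequality, $J_1(x)\le\mathbb E\|We\|^2=md$.

For each fixed $y$, consider the setting of Lemma 1 with $M\sim\mathsf K(\cdot\mid W,y)$, and define

$$j(y,z)=\mathbb E\Big[\big\|\mathbb E[Wz\mid M,z]\big\|^2\ \Big|\ z\Big].$$

In the actual protocol, given $e$, the matrix $W$ has the law (7) with $s=1$ and $z_1=e$. The string is then drawn from $\mathsf K(\cdot\mid W,x+e)$. Therefore

$$J_1(x)=\mathbb E\,j(x+e,e).$$

Lemma 1 gives, for every fixed $y$,

$$\mathbb E\,j(y,e)\le\bar J:=d\nu+CB\log(2m).$$

Also, (7) and (F4) give the pointwise bound

$$j(y,z)\le\mathbb E[\|Wz\|^2\mid z]\le\tfrac14(m+1)(m+2)+(m+1)d\le4m^2 .$$

Take the prior $\lambda(x)=\prod_i\tau^{-1}\cos^2(\pi x_i/2\tau)$ on $[-\tau,\tau]^d$, for which $J_\lambda=\pi^2d/\tau^2$. The total variation distance between $\lambda$ and its shift by $e$ is at most $\min\{1,\|e\|J_\lambda^{1/2}\}$, and hence at most $\|e\|^{1/2}J_\lambda^{1/4}$. Substituting $y=x+e$,

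$$\int J_1\lambda=\mathbb E\int j(y,e)\,\lambda(y-e)\,dy\ \le\ \bar J+4m^2J_\lambda^{1/4}\,\mathbb E\|e\|^{1/2}.$$

The variable $\|e\|^2$ is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{m-d+1}$ variables. Thus $\mathbb E\|e\|^{1/2}\le Cd^{1/4}$.

The messages are independent given $x$, so their Fisher informations add. By (F3),

$$\sup_{x\in[-\tau,\tau]^d}\operatorname{err}(\tilde x)\ \ge\ \frac{d^2}{q\big(\min\{md,\bar J\}+Cm^2(d/\tau)^{1/2}\big)+\pi^2d/\tau^2}.$$

Letting $\tau\to\infty$ proves (3). For the last claim, take $\tau$ to be a sufficiently large fixed power of $2m$, and note that $\|b\|^2\le1+d\tau^2$. ∎

**Proof of Theorem 1(b).** Put $\Xi=f(x^*)(A^TA)^{-1}$, so that $\hat x_k=x^*+\Xi^{1/2}e_k$. The $e_k$ are i.i.d. with density proportional to $(1+\|e\|^2)^{-(m+1)/2}$. Let $\kappa$ be the interquartile range of one coordinate of $e_k$. Then $u^T\hat x_k$ has interquartile range $\kappa\sqrt{u^T\Xi u}$.

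*The rule.* Use the first $q_0=\lceil q^{3/4}\rceil$ solutions for a pilot estimate. Let $x_0$ be their coordinatewise median. Let $\sigma(u)$ be the empirical interquartile range of $u^T\hat x_k$, divided by $\kappa$. With $u_1,\dots,u_d$ the standard basis, set

$$(\Xi_0)_{ij}=\tfrac14\big(\sigma(u_i+u_j)^2-\sigma(u_i-u_j)^2\big).$$

Write $\psi(z,\Omega)=z/(1+z^T\Omega z)$. If $\Xi_0\succ0$ and $q>q_0$, output

$$\tilde x=x_0+\frac{m+1}{\nu}\cdot\frac1{q-q_0}\sum_{k>q_0}\psi(\hat x_k-x_0,\Xi_0^{-1}).$$

Otherwise output $x_0$. The rule commutes with translations and positive scalings, so its error does not depend on $b$. In the rest of this proof, constants may depend on $A$ and $m$.

*The good event.* Put $\eta=\Xi^{-1/2}(x_0-x^*)$ and $\Omega=\Xi^{1/2}\Xi_0^{-1}\Xi^{1/2}$. Let $\mathcal E$ be the event that $\Xi_0\succ0$ and $\|\eta\|+\|\Omega-I\|\le q^{-1/3}$. The pilot is built from finitely many empirical quantiles of laws with positive continuous densities. Hoeffding's inequality therefore gives $\mathbb P(\mathcal E^c)=O(e^{-c'q^{1/12}})$ for some $c'>0$.

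Let $g(\eta,\Omega)=\mathbb E\,\psi(e-\eta,\Omega)$. For $\Omega$ near $I$, the function $\psi$ and its first two derivatives are bounded uniformly in $z$. By symmetry, $g(0,\Omega)=0$. The negative log density of $e$ has gradient $(m+1)\psi(e,I)$. Lemma 1 and isotropy give

$$(m+1)^2\,\mathbb E[\psi(e,I)\psi(e,I)^T]=\nu I .$$

Integration by parts then gives $\partial_\eta g(0,I)=-\frac{\nu}{m+1}I$.

Condition on the pilot. On $\mathcal E$, Taylor's theorem shows that the whitened error has mean

$$\eta+\tfrac{m+1}\nu\,g(\eta,\Omega)=O(q^{-2/3}).$$

Its total variance is $(d/\nu+o(1))/(q-q_0)$. So $\mathcal E$ contributes $(d/\nu+o(1))/q$ to the error.

*The bad event.* When $\Xi_0\succ 0$, we have $\|\psi(z,\Xi_0^{-1})\|\le\frac12\|\Xi_0\|^{1/2}$. So in all cases $\|\tilde x-x^*\|$ is at most a constant times the largest absolute value among the centered empirical quartiles and medians used in the pilot.

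For one of these to exceed $t$, at least $q_0/5$ of the samples must exceed $t$ in absolute value. A single sample does so with probability at most $C'/t$. The event thus has probability at most $2^{q_0}(C'/t)^{q_0/5}$ for $t\ge C'$. Hence $\|\tilde x-x^*\|$ has a fourth moment bounded uniformly for large $q$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1/q)$. ∎

### A.3 Sending Additional Rows

**Proof of Theorem 2.** The algorithm commutes with invertible changes of variables, so assume $A^TA=I$ and $f(x^*)=1$. Let $L_k$ be the matrix multiplying $\hat x_k$. The $L_k$ average to $I$ and depend only on $X_1,\dots,X_q$. Given these matrices, the $e_k$ are independent and centered. Hence $\tilde x$ is unbiased, and by symmetry

$$\operatorname{err}(\tilde x)=\frac1q\,\mathbb E\operatorname{tr}(L_1W_1^{-1}L_1^T).$$

Take worker $1$ in $G_1$, and write $W=W_1$, $H=H_1$ and $D=H_1-\bar H_1$. Put

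$$v=\frac d{m-d-1},\qquad g=v-\frac dm=\frac{(d+1)v}m .$$

The matrix $P_2$ is independent of $(D,W)$. By (F4), $\mathbb EP_2=I$ and $\mathbb EP_2^2=\gamma I$. Therefore

$$q\cdot\operatorname{err}(\tilde x)=v+2\alpha\,\mathbb E\operatorname{tr}(DW^{-1})+\alpha^2\gamma\,\mathbb E\operatorname{tr}(DW^{-1}D).\tag{11}$$

By the polar decomposition of $X_1$, we have $H=W^{1/2}FW^{1/2}$ with $F$ independent of $W$. Here $F$ is distributed as the leading $d\times d$ block of a uniformly random rank-$r$ projection $\Pi$ in $\mathbb R^m$. The entry $\Pi_{11}$ has the law of the squared norm of $r$ coordinates of a uniform unit vector, and $\sum_j\Pi_{1j}^2=\Pi_{11}$. Thus

$$\mathbb E\Pi_{11}=\frac rm,\qquad \mathbb E\Pi_{11}^2=\frac{r(r+2)}{m(m+2)},\qquad\mathbb E\Pi_{12}^2=\frac{r(m-r)}{m(m-1)(m+2)} .$$

It follows that

$$\mathbb E\operatorname{tr}(HW^{-1})=\frac{rd}m,\qquad \mathbb E\operatorname{tr}(HW^{-1}H)=m\,\mathbb E\operatorname{tr}F^2=\frac{r^2d}m+\theta g\,r(m-r).$$

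Now write

$$D=\Big(1-\frac1h\Big)(H-rI)-\frac1h\sum_{k\in G_1\setminus\{1\}}(H_k-rI).$$

The terms in the sum are centered, mutually independent, and independent of $X_1$. By (F4), each has second moment $r(d+1)I$. Using $(d+1)v=mg$, we obtain

$$\mathbb E\operatorname{tr}(DW^{-1})=-\Big(1-\frac1h\Big)rg,\qquad\mathbb E\operatorname{tr}(DW^{-1}D)=\Big(1-\frac1h\Big)^2rg\Lambda .$$

With the stated $\alpha$, the right side of (11) equals $v-rg/(\gamma\Lambda)$. This is (4).

For (5), put $N=m(m-d-1)+r(d+1)$ and $\phi=r(d+1)/N$. Since $\theta\le(m-d-1)/m$, we have $m\Lambda\le N+m^2/(h-1)$. Also, $0\le1-1/\gamma\le(d+2)/(p-1)$. Hence

$$1-\frac{(d+1)r}{m\gamma\Lambda}\le1-\phi+\phi\left(\frac{d+2}{p-1}+\frac{m^2}{(h-1)N}\right)\le(1-\phi)\left(1+\frac{2m}{(h-1)(m-d-1)}\right).$$

The last step uses $1-\phi=m(m-d-1)/N$, together with $p-1\ge(h-1)r$ and $(d+1)(d+2)\le m^2$. Since $v(1-\phi)=dm/N$, this proves (5). ∎

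**Proof of Corollary 1.** The lower bound follows from Theorem 1(a), because $\nu\le2(m-d)$.

For the upper bound, assume $A^TA=I$, and discard one worker if $q$ is odd. Let $r=\min\{m,\lfloor B/(C_0d\log m)\rfloor\}$, with $C_0$ a large absolute constant. If $r=0$, the claim follows from (1).

If $r\ge1$, run Algorithm 1 with $P_1=P_2=I$ and $\gamma=1$. The proof of Theorem 2 applies without the condition on $p$. The prefactor in (5) is at most $5$, and $\alpha\le2$.

Round each entry of $R_k$ to the nearest multiple of $m^{-3}$ in $[-m^3,m^3]$. This uses at most $C_0rd\log m\le B$ bits. Each rounding error has $L^{20}$ norm $O(m^{-3})$. So the rounded version $D'$ of $D$ satisfies $(\mathbb E\|D'-D\|^{10})^{1/10}=O(1/m)$.

The rounded weights still average to $I$ and depend only on the $X_k$. Since $m-d+1\ge3$, we have $\mathbb E\|e_1\|^{5/2}=O(d^{5/4})$. By Hölder's inequality, the rounded output $\tilde x'$ satisfies

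$$\frac{\mathbb E\|\tilde x'-\tilde x\|^2}{f(x^*)}\le\frac4q\,\mathbb E\big[\|D'-D\|^2\|e_1\|^2\big]\le\frac{Cd}{qm^2}.$$

Therefore

$$\operatorname{err}(\tilde x')\le\frac{C\,d}{q\,\big(m-d-1+r(d+1)/m\big)}.$$

Finally, $m-d-1+r(d+1)/m\ge\frac12\min\{m,\ m-d+r\}$, as one sees by treating $m\le2d+2$ and $m>2d+2$ separately. The choice of $r$ gives the claim. ∎
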